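# LATENT TT RANK MINIMIZATION WITHOUT RELAXATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent models write a tensor as a sum of components, each low-rank along its own unfolding. The least total rank of such a sum is regarded as hard to compute and is usually replaced by a latent Schatten norm. In this paper, we show that for tensor train (TT) unfoldings the rank itself is tractable. The weighted latent TT rank and an optimal decomposition can be computed exactly, in time polynomial even in the order. For every family of unfoldings not contained in a tensor train, the same problem is NP-hard. Then, we extend singular value thresholding to all TT unfoldings at once and prove an Eckart–Young–Mirsky inequality with constant one. It yields a polynomial-time approximation of rank-penalized least squares within a factor essentially equal to the order. Further, we obtain a rank-based error bound for noisy completion. None of these results assumes incoherence between the components.

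***Index Terms***— latent rank, TT decomposition, singular value thresholding, computational complexity, tensor completion

## 1. INTRODUCTION

Low-rank models are the main tool for recovering multi-way data from noisy and incomplete observations. When a tensor is not low-rank along any single unfolding, it may still be a sum of components that are low-rank along different ones. This latent model was introduced for the Tucker unfoldings [1, 2]. It was carried over to the TT unfoldings by Wang, Song, Wu, Lai and Jin [3], and later to the tensor ring [4].

All of these works minimize a convex surrogate. The underlying latent rank is not easy to compute, as already noted in [2], and in the Tucker case it is NP-hard [5]. Guarantees for recovering the components require them to be mutually incoherent [2, 6]. The completion bound of [3] needs no such condition, but it depends on the norm of the true tensor, and a rank-based bound is left open there. For matrices, the singular value decomposition computes the rank, the best low-rank approximation and a rate-optimal estimator. No comparable tool has been available for the latent TT model.

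In this paper, we develop one. There are three contributions.

- **Exact computation.** The latent TT rank is computable in polynomial time (Theorem 1). Unless P = NP, tensor trains are the only latent models with this property for arbitrary weights (Theorem 2).
- **Approximation.** A sweep algorithm thresholds the singular values of all TT unfoldings simultaneously, and its output competes with every other decomposition (Theorem 3). The comparison becomes tight for every tensor as the thresholds vanish (Theorem 4).
- **Completion.** The resulting estimator has a rank-based error bound (Theorem 5).

## 2. PRELIMINARIES AND RELATED WORK

**Notations.** Tensors lie in $\mathbb R^{d_1\times\cdots\times d_K}$. Let $D=\prod_kd_k$, $d_{\le k}=\prod_{l\le k}d_l$, $d_{>k}=D/d_{\le k}$ and $\tilde d_k=d_{\le k}+d_{>k}$. For $k\in[K-1]$, $\mathcal T_{\langle k\rangle}$ is the $d_{\le k}\times d_{>k}$ unfolding. The spectral norm is $\|\cdot\|$, and $x_+=\max(x,0)$.

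Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are listed in decreasing order and padded with zeros. For $\mathbf X,\mathbf Z\succeq0$, $\lambda_j(\mathbf X\mathbf Z)$ is nondecreasing in each argument. Also, $\sigma_j^2(\mathbf P\mathbf Q^\top)=\lambda_j(\mathbf P^\top\mathbf P\,\mathbf Q^\top\mathbf Q)$. All projectors are orthogonal.

**Tensor-train decomposition.** Every tensor can be written as
$$\mathcal T(i_1,\dots,i_K)=\mathbf G_1(i_1)\cdots\mathbf G_K(i_K),\qquad \mathbf G_k(i)\in\mathbb R^{n_{k-1}\times n_k},$$
with $n_0=n_K=1$ [7]. Put $n=\max_kn_k$. Then $\mathcal T_{\langle k\rangle}=\mathbf P_k\mathbf Q_k^\top$, where the rows of $\mathbf P_k$ are the products of the first $k$ cores and $\mathbf Q_k$ collects the remaining ones. Define the mutually adjoint maps
$$\Phi_k(\mathbf X)=\sum\nolimits_i\mathbf G_k(i)^\top\mathbf X\mathbf G_k(i),\qquad \Phi_k^*(\mathbf Z)=\sum\nolimits_i\mathbf G_k(i)\mathbf Z\mathbf G_k(i)^\top .$$

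For $n_k\times n_k$ matrices $\mathbf M_k$, let $\mathcal T[\mathbf M]$ have entries $\mathbf G_1(i_1)\mathbf M_1\mathbf G_2(i_2)\cdots\mathbf M_{K-1}\mathbf G_K(i_K)$. Telescoping gives
$$\mathcal T=\mathcal T[\mathbf M]+\sum\nolimits_k\mathcal X^{(k)},\qquad \mathcal X^{(k)}=\mathcal T[\mathbf M_1,\dots,\mathbf M_{k-1},\mathbf I-\mathbf M_k,\mathbf I,\dots,\mathbf I],\tag{1}$$
and $\operatorname{rank}\mathcal X^{(k)}_{\langle k\rangle}\le\operatorname{rank}(\mathbf I-\mathbf M_k)$.

**Noncommutative rank.** For a linear space $\mathbb B$ of $m\times m$ matrices and a subspace $W$, let $\mathbb BW$ be the span of all images of $W$. The noncommutative rank of $\mathbb B$ is $m-\max_W(\dim W-\dim\mathbb BW)$ [8, 9]. We use the following result.

**Fact 1** ([10]). *Given rational generators of $\mathbb B$, a deterministic polynomial-time algorithm finds a rational subspace $W$ maximizing $c=\dim W-\dim\mathbb BW$. It also finds a matrix of rank $(m-c)q$ in $\mathbb B\otimes\mathbb Q^{q\times q}$ for some $q$.*

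The second output shows that $W$ is also optimal among real subspaces.

**Closest earlier work.** For $K=3$ and unit weights, the rank studied below is the noncommutative rank of the span of the slices, so that case of Theorem 1 is known [10, 11]. With unit weights, higher orders are closely related to Cohn's inner rank over the free algebra [8]. Encoding weights by multiplicities is a standard device for quivers [12].

For $K=3$, our sweep is a form of operator Sinkhorn iteration with bounded marginals [11, 13], and it is related to the G-stable rank [14]. For $K\ge4$ the interior unfoldings cannot be handled by scaling individual modes. Lemmas 5 and 6 address this difficulty. Ranks for general families of unfoldings are also called restricted partition ranks; see [15] for recent asymptotic results on crossing unfoldings.

## 3. THE PROPOSED MODEL

### 3.1. The latent TT rank

**Definition 1** (Latent TT rank). *For weights $w_k>0$,*
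$$\mathrm{rk}_w(\mathcal T)=\min\Big\{\sum\nolimits_{k=1}^{K-1}w_k\operatorname{rank}\mathcal L^{(k)}_{\langle k\rangle}\ :\ \mathcal T=\sum\nolimits_{k=1}^{K-1}\mathcal L^{(k)}\Big\}.$$

The latent Schatten TT norm of [3] replaces each rank by a nuclear norm, with weights $\gamma_k=\sqrt{w_k}$. The next two lemmas use the fact that the TT unfoldings are nested.

**Lemma 1.** *Let $\mathcal T=\mathcal E+\sum_k\mathcal L^{(k)}$ with $\operatorname{rank}\mathcal L^{(k)}_{\langle k\rangle}\le r_k$. There are projectors $\mathbf\Pi_k$ on $\mathbb R^{d_{\le k}}$, with $\mathbf\Pi_0=1$, such that $\mathbf\Pi_{k-1}\otimes\mathbf I-\mathbf\Pi_k$ is a projector of rank at most $r_k$ and $\mathbf\Pi_k\mathcal L^{(l)}_{\langle k\rangle}=0$ for $l\le k$. Consequently,*
$$\|\mathcal T\|_F^2\le\|\mathcal E\|_F^2+\sum\nolimits_kr_k\|\mathcal T_{\langle k\rangle}\|^2.\tag{2}$$
*Moreover, the set of sums $\sum_k\mathcal L^{(k)}$ with these rank bounds is closed.*

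*Proof.* Define $\ker\mathbf\Pi_k$ as the sum of $\ker\mathbf\Pi_{k-1}\otimes\mathbb R^{d_k}$ and the column space of $\mathcal L^{(k)}_{\langle k\rangle}$. Extend all projectors by the identity on the remaining modes. The differences $\mathbf\Pi_{k-1}-\mathbf\Pi_k$, together with $\mathbf\Pi_{K-1}$, are mutually orthogonal and sum to the identity. Since $\mathbf\Pi_{K-1}\mathcal T=\mathbf\Pi_{K-1}\mathcal E$, this gives (2). If $\mathcal E=0$, it also splits $\mathcal T$ into components of ranks at most $r_k$ and norms at most $\|\mathcal T\|_F$. Closedness follows by compactness. ∎

With these projectors, set $\tilde{\mathbf L}_0=1$ and
$$\tilde{\mathbf L}_k=\mathbf P_k^\top\mathbf\Pi_k\mathbf P_k,\qquad \tilde{\mathbf A}_k=\mathbf P_k^\top(\mathbf\Pi_{k-1}\otimes\mathbf I)\mathbf P_k=\Phi_k(\tilde{\mathbf L}_{k-1}).\tag{3}$$
Then $\tilde{\mathbf A}_k-\tilde{\mathbf L}_k$ is positive semidefinite and has rank at most $r_k$.

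A *separator* is a sequence of subspaces $V_k\subseteq U_k\subseteq\mathbb R^{n_k}$, $k\in[K-1]$, such that
$$\mathbf G_k(i)^\top V_{k-1}\subseteq U_k\quad\text{for all }k\in[K]\text{ and all }i,$$
where $V_0=\mathbb R$ and $U_K=\{0\}$. Its *cost* is $\sum_{k=1}^{K-1}w_k(\dim U_k-\dim V_k)$.

**Lemma 2.** *In any TT representation of $\mathcal T$, the least cost of a separator is $\mathrm{rk}_w(\mathcal T)$.*

*Proof.* Given a decomposition with $\mathcal E=0$, let $V_k$ and $U_k$ be the ranges of $\tilde{\mathbf L}_k$ and $\tilde{\mathbf A}_k$. Since $\Phi_K(\tilde{\mathbf L}_{K-1})=\|\mathbf\Pi_{K-1}\mathcal T_{\langle K-1\rangle}\|_F^2=0$, they form a separator of cost at most $\sum_kw_kr_k$.

Conversely, given a separator, let $\mathbf I-\mathbf M_k$ project onto $U_k\cap V_k^\perp$. By induction, $(\mathbf G_1(i_1)\mathbf M_1\cdots\mathbf G_k(i_k)\mathbf M_k)^\top\in V_k$. Hence $\mathcal T[\mathbf M]=0$, and (1) is a decomposition of no greater cost. ∎

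### 3.2. Problem formulation

**The exact problem.** A *cut* is a partition of the modes into two nonempty *sides*, and it defines an unfolding. Fix a nonempty family $\mathcal F$ of cuts. The problem $\mathrm{Latent}(\mathcal F)$ takes a rational tensor of any shape and positive integer weights $(w_S)_{S\in\mathcal F}$, written in unary. It asks for the minimum in Definition 1, over real decompositions, with the cuts of $\mathcal F$ in place of the TT cuts.

We call $\mathcal F$ a *train* if, after reordering the modes, all its cuts have the form $\{1,\dots,k\}\,|\,\{k+1,\dots,K\}$.

**The noisy problem.** Given thresholds $\tau_k>0$, put $w_k=\tau_k^2$ and consider
$$\mathrm{OPT}=\min\nolimits_{\mathcal L}\ \|\mathcal T-\mathcal L\|_F^2+\mathrm{rk}_w(\mathcal L).\tag{4}$$
The minimum is attained by Lemma 1.

## 4. EXACT COMPUTATION

**Theorem 1.** *Given rational TT cores and positive integer weights, $\mathrm{rk}_w(\mathcal T)$ and an optimal decomposition in TT format can be computed deterministically, in time polynomial in the bit size of the cores and in $\max_kw_k$.*

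*Proof.* Put $w_0=w_K=1+w_1n_1$, which exceeds $\mathrm{rk}_w(\mathcal T)$, and let $H_k=\mathbb R^{n_k}\otimes\mathbb R^{w_k}$. The spaces $\bigoplus_{k=0}^{K-1}H_k$ and $\bigoplus_{k=1}^KH_k$ have equal dimension. Let $\mathbb B$ be spanned by the maps from the first to the second whose only nonzero block is
$$\mathbf I\otimes\mathbf e_a\mathbf e_b^\top:H_k\to H_k\qquad\text{or}\qquad\mathbf G_k(i)^\top\otimes\mathbf e_a\mathbf e_b^\top:H_{k-1}\to H_k .$$
For an optimal separator, the subspace $\bigoplus_kV_k\otimes\mathbb R^{w_k}$ shows that
$$c:=\max\nolimits_W(\dim W-\dim\mathbb BW)\ge w_0-\mathrm{rk}_w(\mathcal T)>0 .$$

Compute a maximizer $W$ by Fact 1. For $0\le k<K$, let $V_k$ be the smallest subspace such that the $k$-th component of $W$ lies in $V_k\otimes\mathbb R^{w_k}$, and put $V_K=\{0\}$. Let $U_k=V_k+\sum_i\mathbf G_k(i)^\top V_{k-1}$. Then $\mathbb BW=\bigoplus_kU_k\otimes\mathbb R^{w_k}$, so
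$$c\le w_0(\dim V_0-\dim U_K)-\sum\nolimits_{k=1}^{K-1}w_k(\dim U_k-\dim V_k).$$
Since $c>0$, we have $V_0=\mathbb R$ and $U_K=\{0\}$. These subspaces therefore form a separator of cost at most $w_0-c\le\mathrm{rk}_w(\mathcal T)$. The proof of Lemma 2 converts it into an optimal rational decomposition. ∎

A dense input is first put in TT format by Gaussian elimination. For an input already in TT format, the algorithm never forms the $D$ entries.

To show that Theorem 1 extends to no other family, we need two lemmas. The first is due to [5], and we include a short proof over the reals.

**Lemma 3.** *For $K=3$ and the three single-mode cuts, the exact problem is NP-hard with unit weights.*

*Proof.* Vertex cover is NP-hard on tripartite graphs, because subdividing every edge twice makes a graph tripartite and raises its cover number by the number of edges. Take a tripartite graph with $p$ vertices and cover number $c$, and let $m=4p^3$.

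Mode $a$ has coordinates $(v,i)$ for the vertices $v$ of class $a$, and $(e,i,j)$ for the edges $e$ between the other two classes, where $i,j\in[m]$. Consider the trilinear form
$$\sum\nolimits_{e=uv}\sum\nolimits_{i,j}x_{u,i}\,x_{v,j}\,x_{e,i,j}.$$
A minimum cover shows that its latent rank $\rho$ is at most $cm$.

Conversely, the form vanishes on a product $W_1\times W_2\times W_3$ of subspaces of total codimension at most $\rho$. For $v$ in class $a$, let $t_v$ be the dimension of the projection of $W_a$ on the coordinates of $v$. Then $\rho\ge\sum_v(m-t_v)$.

For an edge $e=uv$, the vectors of the remaining subspace that are supported on the coordinates of $e$ form a space of dimension at least $m^2-\rho$. They annihilate a space of dimension $t_ut_v$, so $t_ut_v\le\rho\le4p^4$. Hence $\{v:t_v\le2p^2\}$ is a cover, and $\rho\ge c(m-2p^2)\ge cm-m/2$. Thus $c=\lceil\rho/m\rceil$. ∎

**Lemma 4.** *For $K=4$ and the cuts $12|34$ and $13|24$, the exact problem is NP-hard with unit weights.*

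*Proof.* Identify a tensor with its $12|34$ unfolding. Its rank along $13|24$ is then the least number of Kronecker products that sum to it.

Given rational $q\times q$ matrices $\mathbf A_0,\dots,\mathbf A_p$, it is NP-hard to compute
$$\rho=\min\nolimits_{b\in\mathbb R^p}\operatorname{rank}\Big(\mathbf A_0-\sum\nolimits_{s\ge1}b_s\mathbf A_s\Big)$$
[16]. We may assume that $\mathbf A_1,\dots,\mathbf A_p$ are linearly independent. Put $m=q+1$, and for $t\in[m]$ let $\mathbf A_{s,t}$ be the $mq\times q$ matrix with $\mathbf A_s$ in row block $t$ and zeros elsewhere. Define
$$\mathbf T=\sum\nolimits_t\mathbf A_{0,t}\otimes\mathbf e_t\mathbf e_0^\top+\sum\nolimits_{s\ge1,t}\mathbf A_{s,t}\otimes\mathbf J_{s,t}.$$
Here the $\mathbf J_{s,t}$ are coordinate projectors of rank $q(pm+q)+1$, on disjoint sets of coordinates avoiding $0,\dots,m$. We claim that the latent rank of $\mathbf T$ is $pm+\rho$.

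For an optimal $b$, subtracting the $pm$ products $\mathbf A_{s,t}\otimes(\mathbf J_{s,t}+b_s\mathbf e_t\mathbf e_0^\top)$ leaves a matrix of rank $\rho$. This proves the upper bound.

Now let $\mathbf T=\mathbf X+\mathbf Y$ be optimal. Let $W$ be the span of the left factors in a shortest Kronecker expansion of $\mathbf Y$, so that $\operatorname{rank}\mathbf X+\dim W\le pm+q$.

Suppose that $\mathbf A_{s,t}\notin W$ for some $s\ge1$. Choose a linear functional $\varphi$ that vanishes on $W$ but not at $\mathbf A_{s,t}$. Then $(\varphi\otimes\mathrm{id})\mathbf T=(\varphi\otimes\mathrm{id})\mathbf X$. The left side has rank greater than $q(pm+q)$. The right side has rank at most $q\operatorname{rank}\mathbf X$, since $\varphi$ is a sum of $q$ functionals of the form $\mathbf u^\top(\cdot)\mathbf v$. This is a contradiction.

Therefore $\dim W=pm+h$ with $0\le h\le q$, and
$$\mathbf Y=\sum\nolimits_{s\ge1,t}\mathbf A_{s,t}\otimes\mathbf B_{s,t}+\sum\nolimits_{l\le h}\mathbf A'_l\otimes\mathbf B'_l .$$
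As $h<m$, some nonzero $\mathbf y\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_m)$ satisfies $\mathbf y^\top\mathbf B'_l\mathbf e_0=0$ for all $l$. Choose $t$ with $y_t\ne0$. Row block $t$ of $(\mathbf I\otimes\mathbf y^\top)\mathbf X(\mathbf I\otimes\mathbf e_0)$ is $y_t\mathbf A_0$ minus a combination of $\mathbf A_1,\dots,\mathbf A_p$. Hence $\operatorname{rank}\mathbf X\ge\rho$, which proves the claim. ∎

**Theorem 2** (Dichotomy). *$\mathrm{Latent}(\mathcal F)$ is solvable in polynomial time if $\mathcal F$ is a train, and is NP-hard otherwise.*

*Proof.* A cut of weight $D+1$ is never used when a cut of weight one is available. More generally, any cut can be disabled by a polynomially large weight. So Theorem 1 covers all trains.

Suppose that two cuts of $\mathcal F$ cross, meaning that the four intersections of their sides are nonempty. Keep one mode in each intersection, give the other modes size one, and disable the other cuts. Lemma 4 applies.

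Otherwise, let $S_0$ be an inclusion-minimal side of a cut of $\mathcal F$. A cut that splits $S_0$ without crossing it would have a smaller side, so no cut splits $S_0$. Represent each cut by its side disjoint from $S_0$. These sides are pairwise nested or disjoint. If they are all nested, $\mathcal F$ is a train. If not, two of them and $S_0$ are pairwise disjoint. Keep one mode in each, disable the other cuts, and apply Lemma 3. ∎

## 5. OPTIMIZATION ALGORITHM

Theorem 1 is algebraic and does not tolerate noise. We now treat Problem (4). Let $\mathcal T\ne0$ be given by a minimal left-orthogonal representation, as produced by TT-SVD [7]. Then $\Phi_k(\mathbf I)=\mathbf I$ for $k<K$, and all $\Phi_k$ and $\Phi_k^*$ preserve positive definiteness.

**Clipping one unfolding.** For $\mathbf A,\mathbf B\succ0$, the matrix $\mathbf B\mathbf A$ is diagonalizable with positive eigenvalues $b_j$. Define
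$$\mathbf M=\operatorname{clip}_\tau(\mathbf A,\mathbf B):=h(\mathbf B\mathbf A),\qquad h(b)=\min(1,\tau/\sqrt b).$$
If $\mathbf A=\mathbf P^\top\mathbf P$ and $\mathbf B=\mathbf Q^\top\mathbf Q$, then $\mathbf P\mathbf M\mathbf Q^\top$ is $\mathbf P\mathbf Q^\top$ with its singular values clipped at $\tau$.

Put $\mathbf L=\mathbf M^\top\mathbf A\mathbf M$ and $\mathbf R=\mathbf M\mathbf B\mathbf M^\top$. Both $\mathbf L\mathbf B$ and $\mathbf A\mathbf R$ have eigenvalues $\min(b_j,\tau^2)$. Moreover, for some $\mathbf\Theta\succeq0$,
$$\mathbf L\preceq\mathbf A,\qquad \mathbf B=\tau^2\mathbf L^{-1}-\mathbf\Theta,\qquad \mathbf R=\tau^2\mathbf A^{-1}-\mathbf\Theta,\qquad \operatorname{tr}\mathbf\Theta(\mathbf A-\mathbf L)=0.\tag{5}$$
To check this, change basis so that $\mathbf A=\mathbf I$ and $\mathbf B=\operatorname{diag}(b_j)$, and take $\mathbf\Theta=\operatorname{diag}((\tau^2-b_j)_+)$. Since $\operatorname{clip}_\tau(\mathbf B,\mathbf A)=\mathbf M^\top$, each statement has a *mirror* version with $(\mathbf A,\mathbf L)$ and $(\mathbf B,\mathbf R)$ exchanged.

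**The sweep.** For the tensor $\mathcal T[\mathbf M]$, put $\mathbf L_0=\mathbf R_K=1$ and
$$\mathbf A_k=\Phi_k(\mathbf L_{k-1}),\quad \mathbf L_k=\mathbf M_k^\top\mathbf A_k\mathbf M_k,\qquad \mathbf B_k=\Phi_{k+1}^*(\mathbf R_{k+1}),\quad \mathbf R_k=\mathbf M_k\mathbf B_k\mathbf M_k^\top .$$
The matrix $\mathbf A_k$ depends only on the $\mathbf M_l$ with $l<k$, and $\mathbf B_k$ only on those with $l>k$. An update at $k$ undoes the previous clipping there and clips again. Progress is measured by
$$\Psi=\|\mathcal T[\mathbf M]\|_F^2-2\sum\nolimits_k\tau_k^2\log\det\mathbf M_k .$$

---

**Algorithm 1:** Simultaneous singular value thresholding

**Input:** cores of $\mathcal T$, thresholds $\tau_k$, accuracy $\epsilon\in(0,1)$.

1. Set $\delta=\epsilon/(10Kn)$ and all $\mathbf M_k=\mathbf I$. At one cut with the smallest threshold $\tau_{\min}$, multiply $\mathbf M_k$ by $\min(1,\tau_{\min}/\|\mathcal T\|_F)$.
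2. For $k=1,\dots,K-1$, set $\mathbf M_k\leftarrow\operatorname{clip}_{\tau_k}(\mathbf A_k,\mathbf B_k)$.
3. Stop if Step 2 lowered $\Psi$ by less than $\tau_{\min}^2\delta^2/3$.
4. For $k=K-1,\dots,1$, make the same update. Return to Step 2.

**Output:** $\mathcal Y=\mathcal T[\mathbf M]$, the components $\mathcal X^{(k)}$ in (1), and $\hat{\mathcal L}=\sum_k\mathcal X^{(k)}$.

---

**Complexity and convergence analysis.** We count real arithmetic operations, charging $O(n^3)$ for an eigendecomposition. One sweep costs $O(n^3\sum_kd_k)$.

**Lemma 5.** *Algorithm 1 stops after $O\big(K^2n^3\epsilon^{-2}\log(e+\|\mathcal T\|_F/\tau_{\min})\big)$ sweeps. Let $\mathbf A_k,\mathbf B_k$ be the inputs of the last update at $k$, and $\mathbf L_k,\mathbf R_k$ its results. Then*
$$\mathbf A_k=\Phi_k(\mathbf L_{k-1}),\qquad e^{-\delta}\mathbf B_k\preceq\Phi_{k+1}^*(\mathbf R_{k+1})\preceq e^{\delta}\mathbf B_k,\qquad \mathbf B_{K-1}=\Phi_K^*(1).\tag{6}$$

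*Proof.* Consider a forward update at $k$, and drop the index. As a function of $\mathbf M_k$, $\Psi$ equals $\operatorname{tr}\mathbf A\mathbf R-\tau^2\log\det\mathbf R$ plus a constant. Let $\mathbf R'$ be the old value and $\mathbf R$ the new one.

The matrix $\mathbf B$ has not changed since the previous update at $k$, so $\mathbf R'\preceq\mathbf B$ by the mirror of (5). This also holds in the first sweep, where the old $\mathbf M_k$ is a scalar in $(0,1]$. For the new value, the mirror of (5) gives $\mathbf A=\tau^2\mathbf R^{-1}-\mathbf\Theta'$ with $\mathbf\Theta'\succeq0$ and $\operatorname{tr}\mathbf\Theta'(\mathbf B-\mathbf R)=0$. If $\mu_j$ are the eigenvalues of $\mathbf R^{-1}\mathbf R'$, the decrease of $\Psi$ is therefore
$$\tau^2\sum\nolimits_j(\mu_j-1-\log\mu_j)+\operatorname{tr}\mathbf\Theta'(\mathbf B-\mathbf R'),$$
and all terms are nonnegative. Backward updates are symmetric.

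Since $0<\det\mathbf M_k\le1$, we always have $\Psi\ge0$. Initially $\Psi\le\tau_{\min}^2\big(1+2n\log(e+\|\mathcal T\|_F/\tau_{\min})\big)$. This bounds the number of sweeps.

If $|\log\mu|\ge\delta$, then $\mu-1-\log\mu\ge\delta^2/3$. So in the last sweep every $\mathbf R_k$ changes by a factor within $e^{\pm\delta}$ in the semidefinite order. Since $\mathbf B_k$ was computed from the old $\mathbf R_{k+1}$, (6) follows. ∎

The next lemma compares clipping with the removal of $r$ arbitrary directions by a competing decomposition. The matrix $\mathbf X$ records the part that both procedures have retained.

**Lemma 6.** *Let $\mathbf A,\mathbf B,\mathbf L,\mathbf R$ come from clipping at $\tau$. Let $0\preceq\tilde{\mathbf L}\preceq\tilde{\mathbf A}$ with $\operatorname{rank}(\tilde{\mathbf A}-\tilde{\mathbf L})\le r$. If $0\preceq\mathbf X\preceq\mathbf A$ and $\mathbf X\preceq\tilde{\mathbf A}$, there is $\mathbf X^+$ with $0\preceq\mathbf X^+\preceq\mathbf L$, $\mathbf X^+\preceq\tilde{\mathbf L}$ and*
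$$\operatorname{tr}(\mathbf L-\mathbf X^+)\mathbf B\le\operatorname{tr}(\mathbf A-\mathbf X)\mathbf R+\tau^2r .$$

*Proof.* There is a projector $\mathbf P$ of rank at most $r$ with $\tilde{\mathbf L}\succeq\tilde{\mathbf A}^{1/2}(\mathbf I-\mathbf P)\tilde{\mathbf A}^{1/2}$. Write $\mathbf X^{1/2}=\tilde{\mathbf A}^{1/2}\mathbf C$ with $\|\mathbf C\|\le1$. Let $\mathbf\Pi$ project onto $\ker(\mathbf P\mathbf C)$, and set $\mathbf X_1=\mathbf X^{1/2}\mathbf\Pi\mathbf X^{1/2}\preceq\mathbf X$. Since $\mathbf C\mathbf\Pi\mathbf C^\top\preceq\mathbf I-\mathbf P$, we have $\mathbf X_1\preceq\tilde{\mathbf L}$. Since $\mathbf I-\mathbf\Pi$ has rank at most $r$,
$$\operatorname{tr}(\mathbf X-\mathbf X_1)\mathbf R\le r\,\lambda_1(\mathbf A\mathbf R)\le\tau^2r.\tag{7}$$

Next we apply a covariance update of the kind used in Kalman filtering. Put
$$\mathbf J=\mathbf X_1^{1/2}\mathbf A^{-1}\mathbf X_1^{1/2}\preceq\mathbf I,\qquad \mathbf H=\mathbf X_1^{1/2}(\mathbf L^{-1}-\mathbf A^{-1})\mathbf X_1^{1/2}\succeq0,$$
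and let $\mathbf X^+=\mathbf X_1^{1/2}(\mathbf I+\mathbf H)^{-1}\mathbf X_1^{1/2}\preceq\mathbf X_1$. The eigenvalues of $\mathbf X^+\mathbf L^{-1}$ are those of $(\mathbf I+\mathbf H)^{-1}(\mathbf J+\mathbf H)$. They are at most one, so $\mathbf X^+\preceq\mathbf L$. Their sum is
$$\operatorname{tr}\mathbf J+\operatorname{tr}\big[\mathbf H(\mathbf I+\mathbf H)^{-1}(\mathbf I-\mathbf J)\big]\ge\operatorname{tr}\mathbf X_1\mathbf A^{-1}.$$
By (5),
$$\operatorname{tr}\mathbf X^+\mathbf B=\tau^2\operatorname{tr}\mathbf X^+\mathbf L^{-1}-\operatorname{tr}\mathbf X^+\mathbf\Theta\ \ge\ \tau^2\operatorname{tr}\mathbf X_1\mathbf A^{-1}-\operatorname{tr}\mathbf X_1\mathbf\Theta=\operatorname{tr}\mathbf X_1\mathbf R .$$
Combine this with (7) and $\operatorname{tr}\mathbf L\mathbf B=\operatorname{tr}\mathbf A\mathbf R$. ∎

Lemmas 5 and 6 give the main approximation result.

**Theorem 3** (Eckart–Young–Mirsky inequality). *Let $w_k=\tau_k^2$. Algorithm 1 returns $\mathcal T=\mathcal Y+\sum_k\mathcal X^{(k)}$ such that, for every $k$ and with $s_k=\operatorname{rank}\mathcal X^{(k)}_{\langle k\rangle}$:*

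*(a) $\sigma_1^2(\mathcal Y_{\langle k\rangle})\le(1+\epsilon)\tau_k^2$;*

*(b) $\sigma_j^2(\mathcal Y_{\langle k\rangle})\ge(1-\epsilon)\tau_k^2$ for $j\le s_k$;*

*(c) for every tensor $\mathcal L$,*
$$\sum\nolimits_j\Big(\sigma_j^2(\mathcal Y_{\langle k\rangle})-\sigma_j^2\big((\mathcal T-\mathcal L)_{\langle k\rangle}\big)\Big)_+\le\mathrm{rk}_w(\mathcal L)+\epsilon\tau_{\min}^2 .$$

*A decomposition satisfying (a)–(c) with $\epsilon=0$ also exists.*

*Proof.* Use the matrices of Lemma 5, and let $F_k=\operatorname{tr}\mathbf L_k\mathbf B_k=\operatorname{tr}\mathbf A_k\mathbf R_k$. By (6), consecutive $F_k$ differ by a factor within $e^{\pm\delta}$. Hence $F:=\max_kF_k\le e^{K\delta}n\tau_{\min}^2$.

By backward induction from (6), the actual right Gram matrix of $\mathcal Y$ at cut $k$ lies between $e^{-K\delta}\mathbf B_k$ and $e^{K\delta}\mathbf B_k$. Therefore
$$e^{-K\delta}\lambda_j(\mathbf L_k\mathbf B_k)\le\sigma_j^2(\mathcal Y_{\langle k\rangle})\le e^{K\delta}\lambda_j(\mathbf L_k\mathbf B_k).\tag{8}$$
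All eigenvalues of $\mathbf L_k\mathbf B_k$ are at most $\tau_k^2$, and at least $\operatorname{rank}(\mathbf I-\mathbf M_k)\ge s_k$ of them equal $\tau_k^2$. This proves (a) and (b).

For (c), take an optimal decomposition of $\mathcal L$, with ranks $r_l$, and put $\mathcal E=\mathcal T-\mathcal L$. Define $\mathbf\Pi_k,\tilde{\mathbf L}_k,\tilde{\mathbf A}_k$ by Lemma 1 and (3). The same construction from the right gives projectors $\mathbf\Pi'_k$ on $\mathbb R^{d_{>k}}$, with $\mathbf\Pi'_K=1$, that annihilate the components with $l\ge k$. It also gives $\tilde{\mathbf R}_K=1$ and
$$\tilde{\mathbf R}_k=\mathbf Q_k^\top\mathbf\Pi'_k\mathbf Q_k,\qquad \tilde{\mathbf B}_k=\mathbf Q_k^\top(\mathbf I\otimes\mathbf\Pi'_{k+1})\mathbf Q_k=\Phi_{k+1}^*(\tilde{\mathbf R}_{k+1}),$$
where $\tilde{\mathbf B}_k-\tilde{\mathbf R}_k\succeq0$ has rank at most $r_k$. Every component is annihilated from one side, so
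$$\mathbf\Pi_k\mathcal T_{\langle k\rangle}(\mathbf I\otimes\mathbf\Pi'_{k+1})=\mathbf\Pi_k\mathcal E_{\langle k\rangle}(\mathbf I\otimes\mathbf\Pi'_{k+1}).$$
It follows that
$$\lambda_j(\tilde{\mathbf L}_k\tilde{\mathbf B}_k)\le\sigma_j^2(\mathcal E_{\langle k\rangle}).\tag{9}$$

*Forward pass.* Start with $\mathbf X_0=1$. Apply Lemma 6 to $\Phi_k(\mathbf X_{k-1})$ to obtain $\mathbf X_k\succeq0$ below both $\mathbf L_k$ and $\tilde{\mathbf L}_k$. Put $a_k=\operatorname{tr}(\mathbf L_k-\mathbf X_k)\mathbf B_k\le F$ and $a_0=0$. By (6),
$$a_k\le e^\delta a_{k-1}+w_kr_k\le a_{k-1}+w_kr_k+2\delta F .$$

*Backward pass.* Start with $\mathbf Z_{K-1}=\mathbf B_{K-1}=\tilde{\mathbf B}_{K-1}$. The mirror of Lemma 6 turns $\mathbf Z_{k+1}$ into a matrix $\mathbf Z^+\succeq0$ below both $\mathbf R_{k+1}$ and $\tilde{\mathbf R}_{k+1}$. Then $\mathbf Z_k=e^{-\delta}\Phi_{k+1}^*(\mathbf Z^+)$ is below both $\mathbf B_k$ and $\tilde{\mathbf B}_k$. Put $c_k=\operatorname{tr}\mathbf L_k(\mathbf B_k-\mathbf Z_k)$, so that $c_{K-1}=0$. We get
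$$c_k=F_k-e^{-\delta}F_{k+1}+e^{-\delta}\operatorname{tr}\mathbf A_{k+1}(\mathbf R_{k+1}-\mathbf Z^+)\le c_{k+1}+w_{k+1}r_{k+1}+2\delta F .$$

Joining the two passes at cut $k$ gives
$$\operatorname{tr}\mathbf L_k\mathbf B_k-\operatorname{tr}\mathbf X_k\mathbf Z_k\le a_k+c_k\le\mathrm{rk}_w(\mathcal L)+2K\delta F .$$
By monotonicity and (9), $\lambda_j(\mathbf X_k\mathbf Z_k)$ is at most both $\lambda_j(\mathbf L_k\mathbf B_k)$ and $\sigma_j^2(\mathcal E_{\langle k\rangle})$. The last display therefore bounds $\sum_j\big(\lambda_j(\mathbf L_k\mathbf B_k)-\sigma_j^2(\mathcal E_{\langle k\rangle})\big)_+$. Passing to $\sigma_j^2(\mathcal Y_{\langle k\rangle})$ by (8) adds at most $2K\delta F$. Since $4K\delta F\le\epsilon\tau_{\min}^2$, (c) follows.

Finally, let $\epsilon\to0$ along a sequence on which the $s_k$ are constant and $\mathcal Y$ converges. The closedness in Lemma 1 gives the decomposition with $\epsilon=0$. ∎

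For $K=2$, $\hat{\mathcal L}$ is ordinary singular value thresholding [17]. The constant in (c) is one for all orders, dimensions and weights.

**Corollary 1.** *The better of $\hat{\mathcal L}$ and $0$ solves Problem (4) within a factor $K(1+\epsilon)/(1-\epsilon)$.*

*Proof.* If $\mathrm{OPT}<\tau_{\min}^2$, then $0$ is optimal. Otherwise (c) gives $\|\mathcal Y\|_F^2\le(1+\epsilon)\mathrm{OPT}$, and (b) gives $w_ks_k\le\|\mathcal Y\|_F^2/(1-\epsilon)$ for each of the $K-1$ cuts. ∎

This is comparable to the factor $K-1$ in squared error that TT-SVD achieves for the ordinary TT-rank [7]. The next theorem shows that (c) is asymptotically tight for every tensor, so the sweep also detects the exact rank. It is a max-flow min-cut identity, with $\mathcal Y$ as the flow and separators as the cuts.

**Theorem 4.** *Fix $\mathcal T\ne0$, weights $w$ and $\epsilon$. Let $\mathcal Y_t$ be the output for $\tau_k^2=tw_k$. As $t\to0$, every limit point of $\|\mathcal Y_t\|_F^2/t$ lies between $(1-\epsilon)\mathrm{rk}_w(\mathcal T)$ and $(1+\epsilon)\mathrm{rk}_w(\mathcal T)$.*

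*Proof.* The upper bound is (c) with $\mathcal L=\mathcal T$.

For $s>0$, put $\phi(\mathbf X)=s\mathbf X(\mathbf X+s\mathbf I)^{-1}$, $\nu(\mathbf X)=\operatorname{tr}\phi(\mathbf X)/s$ and $g_k=\operatorname{tr}\mathbf B_k\phi(\mathbf L_k)$. The function $\phi$ is operator monotone, so (5) gives
$$g_k\ge\operatorname{tr}\mathbf R_k\phi(\mathbf A_k)+tw_k\big(\nu(\mathbf A_k)-\nu(\mathbf L_k)\big),$$
with both terms nonnegative. It is also operator concave, and $\Phi_k$ is unital, so $\phi(\mathbf A_k)\succeq\Phi_k(\phi(\mathbf L_{k-1}))$ by the operator Jensen inequality [18]. By (6), the first term is thus at least $e^{-\delta}g_{k-1}$ for $k\ge2$. Hence
$$\|\mathcal Y_t\|_F^2\ge g_{K-1}\ge(1-\epsilon)\,t\sum\nolimits_kw_k\big(\nu(\mathbf A_k)-\nu(\mathbf L_k)\big).\tag{10}$$

The matrices $\mathbf A_k,\mathbf L_k$ have at most $2Kn$ eigenvalues in total. With $\Gamma=t^{-1/(4Kn+2)}$, choose $s$ such that $(s/\Gamma,s\Gamma)\subseteq[t,1]$ contains none of them. Along a subsequence of any sequence $t\to0$, the spectral subspaces above $s$ of $\mathbf A_k$ and $\mathbf L_k$ converge to subspaces $U_k$ and $V_k$. The values of $\nu$ converge to their dimensions.

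A unit vector $\mathbf x$ in the spectral subspace of $\mathbf A_k$ below $s$ satisfies $\mathbf x^\top\mathbf A_k\mathbf x\le s/\Gamma$. Since $\mathbf L_k\preceq\mathbf A_k=\Phi_k(\mathbf L_{k-1})$, the components of $\mathbf x$ and $\mathbf G_k(i)\mathbf x$ in the upper spectral subspaces of $\mathbf L_k$ and $\mathbf L_{k-1}$ have norm at most $1/\Gamma$. In the limit, $V_k\subseteq U_k$ and $\mathbf G_k(i)^\top V_{k-1}\subseteq U_k$, with $V_0=\mathbb R$. Likewise, $\Phi_K(\mathbf L_{K-1})=\|\mathcal Y_t\|_F^2=O(t)$ gives $\mathbf G_K(i)^\top V_{K-1}=\{0\}$.

So the limit is a separator, and Lemma 2 and (10) finish the proof. ∎

## 6. STATISTICAL PERFORMANCE

Theorem 3 compares individual singular values. It therefore applies to noise whose Frobenius norm is much larger than that of the signal.

**Lemma 7.** *Let $\mathcal T=\mathcal L^*+\mathcal E$ with $\|\mathcal E_{\langle k\rangle}\|^2\le\tau_k^2/8$ for all $k$. With $\epsilon=1/4$ and $w_k=\tau_k^2$,*
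$$\|\hat{\mathcal L}-\mathcal L^*\|_F^2\le18K\min\nolimits_{\mathcal L}\big(\|\mathcal L^*-\mathcal L\|_F^2+\mathrm{rk}_w(\mathcal L)\big).$$

*Proof.* If $\mathcal T=0$, take $\mathcal Y=\hat{\mathcal L}=0$, which satisfies (a)–(c). Fix $\mathcal L$, and put $\mathcal H=\mathcal L^*-\mathcal L$ and $\rho=\mathrm{rk}_w(\mathcal L)$. Weyl's inequality gives
$$\sigma_j^2((\mathcal E+\mathcal H)_{\langle k\rangle})\le\tau_k^2/4+2\sigma_j^2(\mathcal H_{\langle k\rangle}).$$
By (b) and (c), $s_k\tau_k^2/2\le\rho+2\|\mathcal H\|_F^2+\tau_{\min}^2/4$. As $s_k$ is an integer, $s_k\tau_k^2\le4\rho+8\|\mathcal H\|_F^2$.

The error $\Delta=\hat{\mathcal L}-\mathcal L^*$ equals $\mathcal E-\mathcal Y$, so $\|\Delta_{\langle k\rangle}\|^2\le2.2\,\tau_k^2$ by (a). It also equals $(\hat{\mathcal L}-\mathcal L)-\mathcal H$. Thus (2) gives
$$\|\Delta\|_F^2\le\|\mathcal H\|_F^2+2.2\big(\rho+(K-1)(4\rho+8\|\mathcal H\|_F^2)\big)\le18K(\|\mathcal H\|_F^2+\rho).\qquad∎$$

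**The observation model.** As in [3], we observe $y_i=\langle\mathcal L^*,\mathcal X_i\rangle+\sigma\xi_i$ for $i\in[N]$, where the $\mathcal X_i$ are i.i.d. uniform standard basis tensors. The $\xi_i$ are centered, independent of each other and of the design, and satisfy $\mathbb E\,e^{|\xi_i|/\kappa}\le2$. Assume $\|\mathcal L^*\|_\infty\le\alpha$ and $d_k\ge2$.

**Theorem 5.** *There is $C>0$, depending only on $\kappa$, with the following property. Let $N\ge\sqrt D\log D$, and run Algorithm 1 on $\mathcal T=\frac DN\sum_iy_i\mathcal X_i$ with $\epsilon=1/4$ and $\tau_k^2=C(\sigma\vee\alpha)^2D\tilde d_k\log D/N$. With probability at least $1-1/D$,*
$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_F^2}{D}\le18K\min_{\mathcal L}\Big(\frac{\|\mathcal L^*-\mathcal L\|_F^2}{D}+C(\sigma\vee\alpha)^2\,\frac{\mathrm{rk}_{\tilde d}(\mathcal L)\log D}{N}\Big).$$

*Proof.* Put $\hat d_k=\min(d_{\le k},d_{>k})$. The matrix $\frac ND(\mathcal T-\mathcal L^*)_{\langle k\rangle}$ is the sum of a sampling part and a noise part, each a sum of $N$ independent centered matrices.

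The sampling terms have norm at most $2\alpha$ and variance at most $\alpha^2/\hat d_k$. The symmetric dilation of each noise term has $p$-th moment at most $p!\,(\sigma\kappa)^p\mathbf I/\hat d_k$. The bounded and sub-exponential matrix Bernstein inequalities [19, Theorems 1.6 and 6.2], with a union bound over $k$, give
$$\|(\mathcal T-\mathcal L^*)_{\langle k\rangle}\|\le C_\kappa(\sigma\vee\alpha)\frac DN\Big(\sqrt{N\log D/\hat d_k}+\log D\Big)$$
with the stated probability. The first term dominates because $\hat d_k\le\sqrt D$, and $D/\hat d_k\le\tilde d_k$. Lemma 7 now applies. ∎

If $\mathcal L^*$ has components of ranks $r_k$, the mean squared error is
$$O\Big(K(\sigma\vee\alpha)^2\,\frac{\sum_kr_k\tilde d_k\,\log D}{N}\Big).$$
If it has TT-rank $(r_k)$, the sum can be replaced by $\min_kr_k\tilde d_k$. The bound of [3] decays as $N^{-1/2}$ and depends on the latent norm. For $K=2$, Theorem 5 gives the estimator and the near-minimax rate of [20]. When one unfolding is nearly square, matrix completion along it attains the same rate, so the statistical gain concerns shapes without such an unfolding.

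## 7. CONCLUSION

The latent TT rank can be computed exactly in polynomial time, and every family of unfoldings other than a train leads to an NP-hard weighted problem. A simultaneous form of singular value thresholding approximates the noisy problem within a factor essentially equal to the order, and it gives a rank-based completion bound.

The completion bound concerns the new estimator, not the norm-constrained estimator of [3]. The sweep is analyzed in exact arithmetic and has not been tested numerically. It remains open whether the factor $K$ is necessary, and which further families become tractable when the weights are fixed in advance.
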